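# A Short Proof of the Extended Matrix Cube Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorems of Ben-Tal, Nemirovski and Roos bound the conservatism of a tractable approximation to a Linear Matrix Inequality with norm-bounded scalar and full size perturbation blocks. We give a short, self-contained proof of both the complex and the real theorem. It rests on an explicit certificate for each block, one separation lemma and one symmetrization inequality. In the complex case, when the largest scalar block has size $\nu\ge1$, the proof lowers the bound $4\pi\sqrt\nu$ on the tightness factor to $4^\nu/\binom{2\nu}{\nu}\le2\sqrt\nu$. Without scalar blocks it gives the known factor $4/\pi$. Among factors that depend only on the largest size of a scalar block, these are the best possible.

## 1 Introduction

In Robust Optimization and Control one often has to decide whether

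$$A+\gamma\sum_{p=1}^k\left[L_p^H\Delta_pR_p+R_p^H\Delta_p^HL_p\right]\succeq0$$

for all matrices $\Delta_p$ of norm at most 1, some of which must be multiples of the identity. A typical instance is checking that one quadratic Lyapunov function serves all perturbations of a linear system. The question is NP-hard in general. A natural sufficient condition majorizes each perturbation term separately by a fixed matrix.

Ben-Tal and Nemirovski [4] bounded the conservatism of this condition for real scalar perturbations. Ben-Tal, Nemirovski and Roos [5] added complex scalar and full size blocks. They proved that the condition is still a system of Linear Matrix Inequalities (LMIs), and that it is tight within a factor depending only on the sizes of the scalar blocks. Their proof, also presented in [2, Appendix B.4], computes and reduces two conic dual problems and invokes the $\mathcal S$-Lemma. It then needs a separate Gaussian inequality for each of the three kinds of block, the first of which relies on an estimate from [4]. For real scalar perturbations, exact factors were found later by Helton, Klep, McCullough and Schweighofer [7] (real data) and by Bluhm and Nechita [6] (complex data).

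We give a shorter proof of the theorems of [5], based on three observations.

1. Each block has an explicit LMI solution whose quadratic form equals the worst-case perturbation at every value of a suitable random vector. The LMI description then follows by separation.
2. What remains is to compare this random vector with a Gaussian one. The comparison is *linear* in the worst-case perturbation, so it passes to mixtures, and all three kinds of block are mixtures of functions of one simple form.
3. A scalar block of size $d$ should be measured by inertia rather than rank. The matrix $L^HR+R^HL$ has at most $d$ eigenvalues *of each sign*, so the positive and negative ones can be symmetrized against each other without loss.

Section 2 treats complex data. Section 3 treats real data and discusses what is borrowed from earlier work. Section 4, which the proofs do not use, shows that the factors cannot be improved.

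**Notation.** $\mathbf H^m$ is the space of Hermitian $m\times m$ matrices, and $\mathbf H^m_+$ is its positive semidefinite cone. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the Euclidean and Frobenius norms. A random vector $\xi$ is *isotropic* if $\mathbf E\,\xi\xi^H=I$. A *standard Gaussian* vector $g\in\mathbf C^n$ has coordinates whose real and imaginary parts are independent $N(0,\frac12)$ variables. It is isotropic, its law is unitarily invariant, and $\|g\|_2^2$ has the Gamma distribution of shape $n$. Hence

$$\mathbf E\|g\|_2=\Gamma(n+\tfrac12)/\Gamma(n),\qquad \mathbf E|g_1|=\sqrt\pi/2. \tag{1}$$

## 2 The Matrix Cube Theorem for complex data

> **Complex Matrix Cube problem.** The data are $A\in\mathbf H^m_+$ and $L_p,R_p\in\mathbf C^{d_p\times m}$ with $L_p\ne0$, $p=1,\dots,k$. Each block $p$ is *real scalar*, *complex scalar* or *full size*. Its perturbation space $\boldsymbol\Delta_p$ is, respectively, $\mathbf RI_{d_p}$, $\mathbf CI_{d_p}$ or $\mathbf C^{d_p\times d_p}$. For a level $\gamma\ge0$, decide whether
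> $$A+\gamma\sum_{p}\left[L_p^H\Delta_pR_p+R_p^H\Delta_p^HL_p\right]\succeq0\quad\forall(\Delta_p\in\boldsymbol\Delta_p,\ \|\Delta_p\|\le1).\tag{$\mathcal I[\gamma]$}$$

The sufficient condition $(\mathcal{II}[\gamma])$ asks for $Y_1,\dots,Y_k\in\mathbf H^m$ such that

$$\begin{array}{ll}(a)& Y_p\succeq L_p^H\Delta_pR_p+R_p^H\Delta_p^HL_p\quad\forall(\Delta_p\in\boldsymbol\Delta_p,\ \|\Delta_p\|\le1),\quad p=1,\dots,k,\\[2pt] (b)& A\succeq\gamma\sum_pY_p.\end{array}\tag{$\mathcal{II}[\gamma]$}$$

Let $d^{\rm s}$ be the largest size $d_p$ of a scalar block, with $d^{\rm s}=0$ if there is none.

**Theorem 2.1** [Complex Matrix Cube Theorem]

(i) *$(\mathcal{II}[\gamma])$ implies $(\mathcal I[\gamma])$.*

(ii) *$(\mathcal{II}[\gamma])$ holds if and only if one can satisfy $A\succeq\gamma\sum_pY_p$ together with the following LMIs in $Y_p,V_p\in\mathbf H^m$ and $\lambda_p\in\mathbf R$:*

$$\begin{array}{rl}Y_p\pm[L_p^HR_p+R_p^HL_p]\succeq0&\quad(p\text{ real scalar}),\\[4pt] \begin{bmatrix}Y_p-V_p&L_p^HR_p\\R_p^HL_p&V_p\end{bmatrix}\succeq0&\quad(p\text{ complex scalar}),\\[10pt] \begin{bmatrix}Y_p-\lambda_pL_p^HL_p&R_p^H\\R_p&\lambda_pI_{d_p}\end{bmatrix}\succeq0&\quad(p\text{ full size}).\end{array}\tag{2}$$

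(iii) *If $(\mathcal{II}[\gamma])$ fails, then so does $(\mathcal I[\vartheta_{\mathbf C}(d^{\rm s})\gamma])$, where*

$$\vartheta_{\mathbf C}(0)=\frac4\pi,\qquad\vartheta_{\mathbf C}(\nu)=\prod_{j=1}^\nu\frac{2j}{2j-1}=\frac{4^\nu}{\binom{2\nu}{\nu}}\le2\sqrt\nu\quad(\nu\ge1).\tag{3}$$

**Corollary 2.1** *Let $\gamma^\star$ and $\widehat\gamma$ be the suprema of the levels at which $(\mathcal I[\gamma])$ and $(\mathcal{II}[\gamma])$ hold, respectively. Then $\widehat\gamma\le\gamma^\star\le\vartheta_{\mathbf C}(d^{\rm s})\widehat\gamma$.*

**Remark 2.1** Theorem 2.1 contains [5, Theorem 2.1], where the bound is $4\pi\sqrt\nu$. It also contains the values $\vartheta_{\mathbf C}(0)=4/\pi$ and $\vartheta_{\mathbf C}(1)=2$ of [5, Remark 2.2].

**Remark 2.2** As in [5, Remark 2.3], a full size block may be measured in any norm that dominates $\|\cdot\|$ and agrees with it on rank one matrices. This leaves the function (4) below unchanged, since the maximum there is attained at a matrix of rank one.

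### 2.1 Proof of Theorem 2.1

When discussing a single block we drop the index $p$ and put $B=L^HR$. The *function of the block* is

$$f(x)=\max_{\Delta\in\boldsymbol\Delta,\ \|\Delta\|\le1}2\Re\{x^HL^H\Delta Rx\}=\begin{cases}|x^H(B+B^H)x|&\text{(real scalar)},\\2|x^HBx|&\text{(complex scalar)},\\2\|Lx\|_2\|Rx\|_2&\text{(full size)}.\end{cases}\tag{4}$$

The blocks vary independently, over sets symmetric about the origin. Therefore

$$\begin{aligned}(\mathcal I[\gamma])&\iff\gamma\textstyle\sum_pf_p(x)\le x^HAx\quad\forall x,\\ (\mathcal{II}[\gamma].a)&\iff f_p(x)\le x^HY_px\quad\forall x,p.\end{aligned}\tag{5}$$

Item (i) follows at once.

#### 2.1.1 Proof of item (ii)

Let $\mathcal M$ be the set of those $Y$ that extend to a solution of the block's LMI in (2). By (5), it is enough to show that for $C\in\mathbf H^m$,

$$C\in\mathcal M\iff f(x)\le x^HCx\quad\forall x.\tag{6}$$

The implication "$\Rightarrow$" is clear for a real scalar block. For a complex scalar block, evaluate the LMI on the vectors $(x;-\delta x)$ with $|\delta|=1$. For a full size block, evaluate it on $(x;-y)$ with $\|y\|_2=\|Lx\|_2$. In both cases the auxiliary variable cancels, and maximizing over $\delta$ or $y$ gives the claim.

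Call $K\subset\mathbf H^m_+$ an *upper set* if it is nonempty, closed and convex, and $K+\mathbf H^m_+\subset K$. Then $\mathcal M$ is an upper set. It lies in $\mathbf H^m_+$ because $f\ge0$, and it contains all large multiples of $I$. It is closed because $Y$ bounds the auxiliary variable: $0\preceq V\preceq Y$, or $0\preceq\lambda L^HL\preceq Y$ with $L\neq0$. The other two properties are visible in (2).

The next two lemmas serve for both (ii) and (iii).

**Lemma 2.1** *Let $K$ be an upper set and $C\in\mathbf H^m$. If for every $Z\succ0$ some $Y\in K$ satisfies $\mathrm{Tr}(ZY)\le\mathrm{Tr}(ZC)$, then $C\in K$.*

**Lemma 2.2** *For every block and every $Z\succ0$ there are $Y\in\mathcal M$ and an isotropic random vector $\xi$ such that $\mathrm{Tr}(ZY)=\mathbf Ef(Z^{1/2}\xi)$.*

**Lemmas 2.1, 2.2 $\Rightarrow$ item (ii).** If $f(x)\le x^HCx$ for all $x$, then the matrix $Y$ of Lemma 2.2 satisfies $\mathrm{Tr}(ZY)=\mathbf Ef(Z^{1/2}\xi)\le\mathrm{Tr}(ZC)$. Lemma 2.1 gives $C\in\mathcal M$, which proves (6). ∎

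**Proof of Lemma 2.1.** If $C\notin K$, separation gives $Z\in\mathbf H^m$ with $\mathrm{Tr}(ZC)<\inf_{Y\in K}\mathrm{Tr}(ZY)$. Since $K+\mathbf H^m_+\subset K$, we must have $Z\succeq0$. Since $K\subset\mathbf H^m_+$, replacing $Z$ by $Z+\epsilon I$ does not decrease the infimum. For small $\epsilon>0$ the strict inequality persists, contrary to the hypothesis. ∎

**Proof of Lemma 2.2.** We may assume $Z=I$. Indeed, if $Y,\xi$ work for the block $(LZ^{1/2},RZ^{1/2})$ and the identity, then $Z^{-1/2}YZ^{-1/2},\xi$ work for $(L,R)$ and $Z$, because the LMIs (2) transform by congruence. It now suffices to find $Y\in\mathcal M$ and an isotropic $\xi$ such that $\xi^HY\xi=f(\xi)$ at every value of $\xi$.

*Real scalar block.* Write $B+B^H=\sum_j\mu_ju_ju_j^H$ with an orthonormal basis $u_1,\dots,u_m$. Take $Y=\sum_j|\mu_j|u_ju_j^H$, and let $\xi$ be uniform on the vectors $\sqrt m\,u_j$.

*Complex scalar block.* Write $B=UV$ with $U$ unitary and $V\succeq0$, and take $Y=UVU^H+V$. The matrix in (2) equals $[U^H,I]^H\,V\,[U^H,I]\succeq0$. If $u$ is an eigenvector of $U$, then $u^HYu=2u^HVu=2|u^HBu|$. So let $\xi$ be uniform on the vectors $\sqrt m\,u_j$, where the $u_j$ form an orthonormal eigenbasis of $U$.

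*Full size block.* If $R=0$, take $Y=0$, $\lambda=0$ and any isotropic $\xi$. Otherwise take

$$\lambda=\|R\|_2/\|L\|_2,\qquad Y=\lambda L^HL+\lambda^{-1}R^HR.$$

The matrix in (2) equals $\lambda^{-1}[R,\lambda I]^H[R,\lambda I]\succeq0$. Let $\xi=\sum_j\pm u_j$ with independent fair signs, where the $u_j$ form an orthonormal eigenbasis of $M=\lambda L^HL-\lambda^{-1}R^HR$. Then $\xi^HM\xi=\mathrm{Tr}\,M=0$. Thus $\lambda\|L\xi\|_2^2$ and $\lambda^{-1}\|R\xi\|_2^2$ both equal their geometric mean $\|L\xi\|_2\|R\xi\|_2$, and their sum is $f(\xi)$. ∎

#### 2.1.2 Proof of item (iii)

Let $g$ be standard Gaussian in $\mathbf C^m$. Denote by $\mathcal G(\kappa)$ the class of continuous functions $h\ge0$ on $\mathbf C^m$ such that

$$\mathbf Eh(\xi)\le\kappa\,\mathbf Eh(g)\quad\text{for every isotropic }\xi.\tag{7}$$

**Proposition 2.1** *The function of a scalar block of size at most $\nu$ belongs to $\mathcal G(\vartheta_{\mathbf C}(\nu))$. The function of a full size block belongs to $\mathcal G(4/\pi)$.*

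**Proposition 2.1 $\Rightarrow$ item (iii).** Since $A\succeq0$, condition $(\mathcal{II}[0])$ always holds, so let $\gamma>0$. Put $\vartheta=\vartheta_{\mathbf C}(d^{\rm s})$, which is at least $4/\pi$, and assume $(\mathcal I[\vartheta\gamma])$. By (ii), we have to show that $A$ lies in $K=\gamma(\mathcal M_1+\dots+\mathcal M_k)$. This is an upper set; it is closed because a bounded sum of positive semidefinite matrices has bounded terms.

Given $Z\succ0$, take $Y_p,\xi_p$ from Lemma 2.2. The map $x\mapsto f_p(Z^{1/2}x)$ is the function of the block $(L_pZ^{1/2},R_pZ^{1/2})$. Hence Proposition 2.1 and (5) give

$$\mathrm{Tr}\Big(Z\,\gamma\sum_pY_p\Big)=\gamma\sum_p\mathbf Ef_p(Z^{1/2}\xi_p)\le\vartheta\gamma\,\mathbf E\sum_pf_p(Z^{1/2}g)\le\mathrm{Tr}(ZA).$$

By Lemma 2.1, $A\in K$. ∎

We prove the proposition, and the inequality in (3), in two steps.

#### 2.1.3 First step: symmetrization

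**Lemma 2.3** *Let $\phi(z)$ be either $|z|^2$ or $z^2$. Let $s_1,\dots,s_\nu,t_1,\dots,t_\nu\in\mathbf C^m$ be pairwise orthogonal, zero vectors being allowed. Then*

$$h(x)=\Big|\sum_{j=1}^\nu\big[\phi(s_j^Hx)-\phi(t_j^Hx)\big]\Big|\tag{8}$$

*belongs to $\mathcal G(\kappa)$, where, for independent standard Gaussian $\eta,\zeta\in\mathbf C^\nu$,*

$$\kappa=2\nu\Big/\mathbf E\Big|\sum_{j=1}^\nu[\phi(\eta_j)-\phi(\zeta_j)]\Big|.\tag{9}$$

**Proof.** Put $a_j=\|s_j\|_2^2$, $b_j=\|t_j\|_2^2$ and $\sigma=\sum_j(a_j+b_j)$. For isotropic $\xi$, the triangle inequality gives $\mathbf Eh(\xi)\le\sigma$. By orthogonality,

$$\mathbf Eh(g)=\Psi(a,b):=\mathbf E\Big|\sum_j[a_j\phi(\eta_j)-b_j\phi(\zeta_j)]\Big|.$$

The function $\Psi$ is convex. It is unchanged by cyclic shifts of the index $j$ and by the exchange of $a$ with $b$. Averaging $(a,b)$ over these $2\nu$ symmetries makes every coordinate equal to $\sigma/(2\nu)$. Jensen's inequality therefore gives $\Psi(a,b)\ge\sigma/\kappa$. ∎

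To evaluate (9), note that $u=(\eta+\zeta)/\sqrt2$ and $v=(\eta-\zeta)/\sqrt2$ are again independent standard Gaussian vectors, and use (1).

- For $\phi(z)=z^2$ and $\nu=1$, the sum in (9) is $2uv$. Hence $\kappa=(\mathbf E|u|)^{-2}=4/\pi$.
- For $\phi(z)=|z|^2$, the sum is $2\Re\{u^Hv\}$. Given $u$, this is a centred normal variable with variance $2\|u\|_2^2$, so its mean modulus is $2\|u\|_2/\sqrt\pi$. Hence
$$\kappa=\frac{\nu\sqrt\pi}{\mathbf E\|u\|_2}=\frac{\sqrt\pi\,\Gamma(\nu+1)}{\Gamma(\nu+\frac12)}=\vartheta_{\mathbf C}(\nu).$$
Since $\mathbf E\|u\|_2\ge\nu^{-1/2}\sum_j\mathbf E|u_j|=\sqrt{\pi\nu}/2$, this is at most $2\sqrt\nu$.

#### 2.1.4 Second step: blocks as mixtures

Inequality (7) is linear in $h$. By Tonelli's theorem, it therefore passes from a family of functions to any *mixture* of them, that is, to their integral against a positive measure.

*Real scalar block.* The form $x^H(B+B^H)x=2\Re\{(Lx)^HRx\}$ vanishes on $\ker L$, which has codimension at most $\nu$. So it cannot be definite on a subspace of dimension $\nu+1$, and $B+B^H$ has at most $\nu$ eigenvalues of each sign. Its spectral decomposition reads $\sum_{j=1}^\nu(s_js_j^H-t_jt_j^H)$, with zero vectors added if necessary. Thus $f$ has the form (8) with $\phi(z)=|z|^2$.

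*Complex scalar block.* We have $|w|=\frac14\int_0^{2\pi}|\Re\{e^{i\theta}w\}|\,d\theta$ for $w\in\mathbf C$. Thus $f$ is a mixture of the functions of the real scalar blocks $(L,e^{i\theta}R)$.

*Full size block.* The norm $\|y\|_2$ is a constant multiple of the average of $|e^Hy|$ over unit vectors $e$. Thus $f$ is a mixture of functions $|\ell^Hx|\,|r^Hx|$ with unit vectors $\ell,r$. Multiplying $r$ by a number of modulus 1, we may assume that $\ell^Hr$ is real. Then $s=(\ell+r)/2$ and $t=(\ell-r)/2$ are orthogonal, and

$$|\ell^Hx|\,|r^Hx|=\big|(s^Hx)^2-(t^Hx)^2\big|.$$

This is (8) with $\phi(z)=z^2$ and $\nu=1$.

Lemma 2.3 now gives Proposition 2.1, and Theorem 2.1 is proved. ∎

## 3 The Matrix Cube Theorem for real data

In the real problem all matrices are real, including $\Delta_p$ and $Y_p$. A block is either scalar, with $\boldsymbol\Delta_p=\mathbf RI_{d_p}$, or full size, with $\boldsymbol\Delta_p=\mathbf R^{d_p\times d_p}$. Write $(\mathcal I_{\mathbf R}[\gamma])$ and $(\mathcal{II}_{\mathbf R}[\gamma])$ for the two conditions, and define $d^{\rm s}$ as before.

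**Theorem 3.1** [Real Matrix Cube Theorem]

(i) *$(\mathcal{II}_{\mathbf R}[\gamma])$ implies $(\mathcal I_{\mathbf R}[\gamma])$.*

(ii) *$(\mathcal{II}_{\mathbf R}[\gamma])$ holds if and only if the first and third lines of (2), together with $A\succeq\gamma\sum_pY_p$, have a real solution.*

(iii) *If $(\mathcal{II}_{\mathbf R}[\gamma])$ fails, then so does $(\mathcal I_{\mathbf R}[\vartheta_{\mathbf R}(d^{\rm s})\gamma])$, where*

$$\vartheta_{\mathbf R}(0)=\frac\pi2,\qquad\vartheta_{\mathbf R}(\nu)=\frac{\sqrt\pi\,\Gamma(\frac\nu2+1)}{\Gamma(\frac{\nu+1}2)}\le\frac\pi2\sqrt\nu\quad(\nu\ge1).$$

**Remark 3.1** This contains [5, Theorem 3.1], where the bound is $\pi\sqrt{\nu/2}$, and the values $\vartheta_{\mathbf R}(0)=\pi/2$ and $\vartheta_{\mathbf R}(2)=2$ of [5, Remark 3.2].

**Proof.** Read Section 2.1 over $\mathbf R$, leaving out the complex scalar blocks and using Gaussian vectors with independent $N(0,1)$ coordinates. The remaining eigenbases belong to real symmetric matrices and can be chosen real. The two choices of $\phi$ now coincide. After padding with zero vectors, every block function is therefore a mixture of functions (8) with $\nu=\max(d^{\rm s},1)$.

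Only the value of (9) changes. The sum there is $2u^Tv$, and

$$\mathbf E|u^Tv|=\sqrt{2/\pi}\;\mathbf E\|u\|_2,\qquad\mathbf E\|u\|_2=\sqrt2\,\Gamma(\tfrac{\nu+1}2)/\Gamma(\tfrac\nu2).$$

Hence $\kappa=\vartheta_{\mathbf R}(\nu)$, which is $\pi/2$ for $\nu=1$. The upper bound follows from $\mathbf E\|u\|_2\ge\nu^{-1/2}\sum_j\mathbf E|u_j|=\sqrt{2\nu/\pi}$. ∎

**Relation to known proofs and results.** Several ingredients above are borrowed.

- Testing the perturbed inequality on a Gaussian vector whose covariance is a dual matrix is the idea of [4]. The substitution $(\eta,\zeta)\mapsto(u,v)$ is also used there.
- For complex scalar blocks, (6) is a form of Ando's theorem on the numerical radius [1]. For full size blocks it is Petersen's lemma [8]. Neither result is assumed here.
- In Lemma 2.2, the eigenbasis of a unitary matrix is suggested by [5, Lemma 2.3]. The random signs come from the proof of the $\mathcal S$-Lemma in [3].
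- For $\nu=1$, the convexity argument of Lemma 2.3 and the difference of squares both occur in [5], where they give the values $2$ and $4/\pi$.
- Inequality (7) is of the kind called Gaussian cotype 2 in Banach space theory, where combining such inequalities with separation is a standard method.

The savings come from the three observations in the Introduction. Lemmas 2.1 and 2.2 replace both conic dual computations of [5], the elimination of their variables, and the $\mathcal S$-Lemma. Mixtures replace the Hermitian dilation and polarization in [5, Proposition 2.2], which cost a factor of 4, and the concavity reduction in [5, Proposition 2.3]. Counting inertia makes the symmetrization work for every $\nu$, so no estimate has to be imported from [4].

For $\nu\ge1$, the number $\vartheta_{\mathbf R}(\nu)$ is the constant of [7] for real symmetric matrices of size $2\nu$, which is obtained there through a long analysis of incomplete beta functions. Likewise, $\vartheta_{\mathbf C}(\nu)$ is the constant of [6] for Hermitian matrices of size $2\nu$. Those results allow arbitrary inertia. We do not reprove them in that generality, and the theorems of [5] do not require it. We know of no earlier proof that the same factor $\vartheta_{\mathbf C}(\nu)$ also covers complex scalar blocks.

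## 4 Optimality of the tightness factors

The following examples average over a compact group, as do those in [6, 7].

**Proposition 4.1** *For every $\nu\ge0$, no number smaller than $\vartheta_{\mathbf C}(\nu)$ makes Theorem 2.1.(iii) true for all problems with $d^{\rm s}=\nu$. The same holds for $\vartheta_{\mathbf R}(\nu)$ and Theorem 3.1.(iii).*

**Proof.** Put $d=\max(\nu,1)$, $m=2d$, $L=[I_d,I_d]$ and $R=\frac12[I_d,-I_d]$. Regard $(L,R)$ as a real scalar block if $\nu\ge1$, and as a full size block if $\nu=0$. Its function is

$$f(x)=\Big|\sum_{j=1}^d[\phi(x_j)-\phi(x_{d+j})]\Big|,$$

with $\phi(z)=|z|^2$ in the first case and $\phi(z)=z^2$ in the second. By (9), the factor in question is $\vartheta=m/\mathbf Ef(g)$.

Take $A=I_m$ and $k$ blocks $(LU_p,\,k^{-1}RU_p)$ of the same kind, where the $U_p$ are independent Haar unitary matrices (orthogonal, in the real case). Then $f_p(x)=k^{-1}f(U_px)$. Since $f=1$ on the standard basis vectors, $f_p=1/k$ on an orthonormal basis, and (5) forces $\mathrm{Tr}\,Y_p\ge m/k$. Taking traces in $A\succeq\gamma\sum_pY_p$ gives $\widehat\gamma\le1$.

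For a unit vector $x$, the law of large numbers gives $\sum_pf_p(x)\to\mathbf Ef(g)/m=1/\vartheta$ almost surely as $k\to\infty$. These sums have a common Lipschitz constant on the unit sphere, so almost surely the convergence is uniform there. By (5), $\gamma^\star\to\vartheta$. Any valid factor $\vartheta'$ satisfies $\gamma^\star\le\vartheta'\widehat\gamma\le\vartheta'$, whence $\vartheta'\ge\vartheta$. ∎
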